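# AN ELEMENTARY PROOF OF THE VC DIMENSION BOUNDS FOR DEEP NEURAL NETWORKS WITH BOUNDED-RANK WEIGHT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trained deep neural networks often have weight matrices of nearly low rank, and the VC dimension measures how much capacity a rank constraint removes. It is known that ReLU networks of width $n$, depth $L$ and rank at most $r$ have VC dimension $\mathcal O(nrL^2\log(nrL))$, and that a finer bound holds for all piecewise polynomial activations. The existing proofs rest on Warren's sign-pattern bound from real algebraic geometry. In this paper, we prove both bounds from scratch, with explicit constants. We split the sample into equal groups, attach a critical point of one polynomial to each sign pattern, and count these points by linear algebra. The grouping makes every layer contribute a power of the same number, so the usual closing estimates are also unnecessary. We recover the lower bound $\Omega(nr)$ with one hidden layer.

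## 1 INTRODUCTION

Deep neural networks (DNNs) often generalize well despite having very many weights. One proposed reason is that training drives the weight matrices toward low rank (Galanti et al., 2022). Since the VC dimension controls the gap between empirical and true error, it is natural to ask how it depends on the rank.

Upper bounds of this kind come from counting sign patterns. In 1968, Warren bounded the number of sign patterns of a list of real polynomials (Warren, 1968). In 1995, Goldberg and Jerrum applied his bound to VC dimensions (Goldberg & Jerrum, 1995). In 1998, Bartlett, Maiorov and Meir applied it to piecewise polynomial networks one layer at a time (Bartlett et al., 1998), and this argument was sharpened in (Bartlett et al., 2019). The paper *VC Dimensions for Deep Neural Networks with Bounded-Rank Weight Matrices*, cited below as [BR], adapts it to bounded rank by writing some entries of each matrix as rational functions of the others. Its main results are a general upper bound and the ReLU case $\mathcal O(nrL^2\log(nrL))$ [BR, Theorems 2 and 3].

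The simplest earlier route that we know is to write each weight matrix as a product of two thin matrices. Srebro et al. (2004) did this for a single matrix, and Chen et al. (2024) for two-layer networks. Thomas et al. (2018) carried out the layerwise count for deep networks whose weights are polynomials in the parameters, which covers such products. This route avoids rational functions, but it still needs three tools:

1. a Warren-type bound, whose standard proof counts connected components using Sard's and Bézout's theorems (see Anthony & Bartlett, 1999, Chapters 7–8);
2. the weighted AM–GM inequality, to combine the layers;
3. a lemma that solves the resulting implicit inequality for the sample size.

**Our Contributions.** We give a proof that uses none of these three tools and quotes no result in their place.

- We prove the general upper bound of [BR] (Theorem 1) and its ReLU case (Theorem 2). The statements are slightly stronger: the constants are explicit, and the ranks disappear from the logarithm.
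- We prove the required sign-pattern count directly, by minimizing one polynomial and counting monomials.
- We obtain the lower bound of [BR] without bit extraction (Theorem 3).

Several ingredients are borrowed. The factorization and the layerwise count come from the works above. Multiplying polynomials in groups, with one auxiliary variable per group, goes back to Alon et al. (1985) and Alon (1986), who then apply the Milnor–Thom theorem. Adding high pure powers to control critical points is standard in real algebraic geometry (Basu et al., 2006). Kratsios et al. (2026) also count sign vectors by choosing a critical point in each sign region and reducing monomials on these points. Our contribution is to combine the elementary count with a grouping of the *sample* that is shared by all layers. This gives the full bound and removes the second and third tools along with the first.

Section 2 fixes notation. Section 3 proves the upper bounds, Section 4 treats the lower bound, and Section 5 concludes. The main theorem is proved in the text, and the remaining proofs are in the Appendix.

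## 2 PRELIMINARY

**Definition 1** (Sign Patterns and VC Dimension). Let $\operatorname{sgn}(t)=+1$ for $t>0$ and $\operatorname{sgn}(t)=-1$ for $t\le0$. The *sign patterns* of functions $f_1,\dots,f_M:\mathbb R^v\to\mathbb R$ are the vectors $(\operatorname{sgn}f_1(a),\dots,\operatorname{sgn}f_M(a))$ with $a\in\mathbb R^v$. A class $\mathcal F$ of $\{\pm1\}$-valued functions *shatters* a finite set $X$ if it produces all $2^{|X|}$ labelings of $X$. The supremum of the sizes of shattered sets is $VCD(\mathcal F)$.

**Definition 2** (Piecewise Polynomial Activations). Let $p,d\ge1$. A function $\psi:\mathbb R\to\mathbb R$ has *$p$ breakpoints and degree at most $d$* if $\mathbb R$ is a disjoint union of $p+1$ intervals, on each of which $\psi$ is a polynomial of degree at most $d$. Continuity is not assumed. A polynomial activation is given one dummy breakpoint.

To the breakpoint $t$ between two consecutive intervals, attach the function $z-t$ if $t$ belongs to the left interval, and $t-z$ otherwise. Call these affine functions $\tau_1,\dots,\tau_p$. Their signs at $z$ determine which interval contains $z$.

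**Definition 3** (Bounded-Rank Fully Connected Neural Networks). Fix an activation $\psi$ as above, a depth $L\ge2$, layer sizes $k_0,\dots,k_L$ with $k_L=1$, and integers $1\le r_l\le\min(k_{l-1},k_l)$. On an input $x\in\mathbb R^{k_0}$, the network computes

$$z_1=W_1x+b_1,\qquad z_l=W_l\,\psi(z_{l-1})+b_l\quad(2\le l\le L),$$

and outputs $\operatorname{sgn}(z_L)$. Here $\psi$ acts entrywise, $b_l\in\mathbb R^{k_l}$, and $W_l\in\mathbb R^{k_l\times k_{l-1}}$ has rank at most $r_l$. Following [BR], we call this a BRFCNN. We write $\mathcal F$ for the class of functions obtained as the weights and biases vary. Its *width* is $\max_{0\le l\le L}k_l$. Put

$$w_l=\sum_{i=1}^{l}\big(r_i(k_{i-1}+k_i-r_i)+k_i\big),\qquad D_l=\sum_{t=0}^{l-1}d^t,\qquad R_0=\sum_{l=1}^Lk_lD_l .$$

The number $w_l$ is the count of free weights and biases up to layer $l$ used in [BR, Appendix A.7]. Counting all matrix entries instead would only weaken the bounds below.

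## 3 UPPER BOUNDS OF VC DIMENSIONS FOR BRFCNNS

We first count sign patterns of grouped polynomials. We then describe the polynomials that arise in one layer, and multiply over the layers.

### 3.1 SOME PRELIMINARY RESULTS ON SIGN PATTERNS

**Lemma 1.** *Let $K\ge2$, let $G$ be a real polynomial of degree less than $K$ in $u_1,\dots,u_N$, and let $\varepsilon>0$. Then $G+\varepsilon\sum_i u_i^K$ has at most $(K-1)^N$ critical points in $\mathbb R^N$.* (See Appendix A.1.)

**Lemma 2.** *Suppose that a finite list of real polynomials in $v$ variables is split into $g$ groups, and that the degrees within each group add up to at most $\Delta$. Then the list has at most $(2\Delta+3)^{v+g}$ sign patterns.* (See Appendix A.2.)

### 3.2 VARIABLE AND DEGREE COUNTING

The matrices $W_l$ of rank at most $r_l$ are exactly the products $A_lB_l$ with $A_l\in\mathbb R^{k_l\times r_l}$ and $B_l\in\mathbb R^{r_l\times k_{l-1}}$. From now on, the *parameters* of layer $l$ are the entries of $A_l$, $B_l$ and $b_l$. They are unconstrained.

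Fix a finite set $X$ of inputs. For $l<L$, the *tests* of layer $l$ at $x\in X$ are the $pk_l$ numbers obtained by applying $\tau_1,\dots,\tau_p$ to the entries of $z_l$. The only test of layer $L$ at $x$ is $z_L$. The *pattern of layer $l$* lists the signs of all its tests at all $x\in X$. In particular, the pattern of layer $L$ is the labeling of $X$.

**Lemma 3.** *Layers $1,\dots,l$ have at most $2w_l$ parameters. On the set of parameter values that produce given patterns in layers $1,\dots,l-1$, each test of layer $l$ equals a fixed polynomial of degree at most $2D_l$ in these parameters.* (See Appendix A.3.)

### 3.3 UPPER BOUNDS OF VC DIMENSIONS

**Theorem 1.** *Every class $\mathcal F$ in Definition 3 satisfies*

$$VCD(\mathcal F)<18\Big(L+\sum_{l=1}^Lw_l\Big)\big\lceil\log_2(pR_0)\big\rceil .$$

*In particular, $VCD(\mathcal F)=\mathcal O\big(L+(\sum_l w_l)\log(pR)\big)$, as stated in [BR, Theorem 2], where*

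$$R=\sum_{l=1}^Lk_l\Big(D_l+2\sum_{i=1}^l(k_{i-1}-r_i)(k_i-r_i)d^{\,l-i}r_i\Big).$$

*Proof.* Put

$$T=\sum_{l=1}^L w_l,\qquad \beta=\lceil\log_2(pR_0)\rceil,\qquad g=\lceil T/L\rceil,\qquad s=18L\beta .$$

Let $X$ be any set of $gs$ inputs, and split it into $g$ groups of size $s$. We show that $X$ is not shattered.

Fix the patterns of layers $1,\dots,l-1$. By Lemma 3, the pattern of layer $l$ is then a sign pattern of a fixed list of polynomials in at most $2w_l$ variables. Group these polynomials according to the group of their input. The degrees within a group add up to at most $spk_l\cdot2D_l\le2spR_0$. By Lemma 2, layer $l$ has at most $Q^{2w_l+g}$ possible patterns, where $Q=4spR_0+3$.

Multiplying over $l=1,\dots,L$, the number of labelings of $X$ is at most

$$Q^{2T+Lg}\le Q^{3Lg}.\tag{1}$$

Since $R_0\ge1+2+\dots+L\ge\max(L,3)$, we have $\beta\ge2$, and each of $L$, $2\beta$ and $pR_0$ is at most $2^\beta$. Hence

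$$Q=36\cdot L\cdot2\beta\cdot pR_0+3\le36\cdot2^{3\beta}+3<2^{6\beta}.\tag{2}$$

By (1) and (2), there are fewer than $2^{18Lg\beta}=2^{|X|}$ labelings. So no set of $gs$ inputs is shattered, and therefore no larger set is. This gives $VCD(\mathcal F)<gs\le18(L+T)\beta$. The second claim follows from $L\le T$ and $3\le R_0\le R$. $\square$

**Theorem 2.** *Let $\mathcal F$ be a ReLU BRFCNN class of width at most $n$, depth at most $L$ and ranks at most $r$. Then*

$$VCD(\mathcal F)<72\,nrL^2\big\lceil\log_2(nL^2)\big\rceil .$$

*In particular, $VCD(\mathcal F)=\mathcal O(nrL^2\log(nrL))$. The bound is $\mathcal O(nrL^2\log n)$ when $n\ge L$, and $\mathcal O(nrL^2\log L)$ when $L\ge n$.* (See Appendix A.4.)

This contains all three assertions of [BR, Theorem 3].

### 3.4 COMPARISON WITH EARLIER PROOFS

All three proofs below proceed layer by layer. They differ in the other steps.

| Step | [BR] | Factorization with the count of Bartlett et al. or Thomas et al. | This paper |
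|---|---|---|---|
| Rank constraint | Minors, rational functions, common denominators | $W=AB$ | $W=AB$ |
| Sign patterns | Warren-type bound, quoted | Warren-type bound, quoted | Lemmas 1 and 2, proved |
| Combining layers | Weighted AM–GM | Weighted AM–GM | Adding exponents in (1) |
| Bounding the sample size | Inversion lemma | Inversion lemma | Inequality (2) |

The cost of the simplification is a larger absolute constant than Warren's bound would give.

**Remark 1.** The grouping is what gives Theorem 1 at full strength. With a single group, $Q$ would grow with the whole sample, and the number of parameters would enter the logarithm. That loss matters because $R$ does not depend on the input dimension when $r_1=k_1$. With $\lceil T/L\rceil$ groups, $Q$ does not involve $T$, while the exponent in (1) grows only by a constant factor.

## 4 LOWER BOUNDS OF VC DIMENSIONS FOR BRFCNNS

The lower bound in [BR] uses the bit-extraction network of Bartlett et al. (2019). The AND gates at the end of that network already suffice. Bounds of this order for one hidden layer of threshold units are classical (Baum, 1988).

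**Theorem 3.** *Let $1\le q<n$. Every ReLU BRFCNN class with $k_0=n$ and $r_1\ge q$ has VC dimension at least $q(n-q)$.* (See Appendix A.5.)

**Remark 2.** For $n>r\ge8$, taking $q=\lfloor r/2\rfloor-3$ gives exactly the $\Omega(nr)$ bound of [BR, Theorem 6]. For $r=6,7$, that bound is zero. One hidden layer of $q$ units is enough. The sizes specified in [BR] can also be met: choose $7+5q$ hidden layers, each of size between $q$ and $2q+6\le r$, with $(41q+15q^2)/2$ units in total.

## 5 CONCLUSION AND FUTURE WORK

The VC dimension bounds for BRFCNNs follow from a matrix factorization, a grouping of the sample, and an elementary count of critical points. The rank constraint enters the upper bound only through Lemma 3. The method can therefore be used for other weight matrices with a polynomial parametrization of low degree. It would be interesting to obtain the constants of Warren's bound by an equally short argument.

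## REFERENCES

[BR] *VC dimensions for deep neural networks with bounded-rank weight matrices.* Manuscript.

N. Alon. The number of polytopes, configurations and real matroids. *Mathematika*, 33:62–71, 1986.

N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019. arXiv:1703.02930.

P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Springer, 2nd edition, 2006.

E. B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4, 1988.

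K. Chen, C. Yi and H. Yang. Towards better generalization: weight decay induces low-rank bias for neural networks. arXiv:2410.02176, 2024.

T. Galanti, Z. S. Siegel, A. Gupte and T. Poggio. SGD and weight decay provably induce a low-rank bias in neural networks. Preprint, 2022.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.

N. Srebro, N. Alon and T. S. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

A. T. Thomas, A. Gu, T. Dao, A. Rudra and C. Ré. Learning compressed transforms with low displacement rank. *NeurIPS*, 2018. arXiv:1810.02309.

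H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

## A APPENDIX

### A.1 PROOF OF LEMMA 1

*Proof.* On the set $Z$ of critical points,

$$u_i^{K-1}=-\frac{\partial_iG}{\varepsilon K},$$

and the right side has degree less than $K-1$. So a monomial divisible by some $u_i^{K-1}$ agrees on $Z$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $(K-1)^N$ monomials whose exponents are all less than $K-1$. By interpolation, every real function on a finite subset $Z'\subseteq Z$ is the restriction of a polynomial. These monomials therefore span $\mathbb R^{Z'}$, so $|Z'|\le(K-1)^N$. As $Z'$ was arbitrary, the same bound holds for $Z$. $\square$

### A.2 PROOF OF LEMMA 2

*Proof.* Let $f_1,\dots,f_M$ be the polynomials. For each of the finitely many sign patterns $\sigma$, choose a point $a_\sigma$ that produces it. Subtract from every $f_i$ a positive constant smaller than all positive values taken by the list at these points. Since $\operatorname{sgn}(0)=-1$, the new polynomials, still called $f_i$, satisfy $\sigma_if_i(a_\sigma)>0$ for all $i$ and $\sigma$.

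Let $P_j$ be the product of the polynomials in group $j$, so that $\deg P_j\le\Delta$. For $u=(a,y)\in\mathbb R^v\times\mathbb R^g$, define

$$F(u)=\sum_{j=1}^g\big(y_jP_j(a)-1\big)^2+\varepsilon\sum_{i=1}^{v+g}u_i^{2\Delta+4}.$$

Extend each $a_\sigma$ by setting $y_j=1/P_j(a_\sigma)$. The first sum vanishes at these finitely many points, so we can fix $\varepsilon>0$ such that $F<1$ at all of them. On the other hand, $F\ge1$ wherever some $f_i$ vanishes, because some $P_j$ vanishes there.

Since $F(u)\to\infty$ as $\|u\|\to\infty$, for each pattern $\sigma$ it attains a minimum on the nonempty closed set

$$\{(a,y):\sigma_if_i(a)\ge0\text{ for all }i\}.$$

This minimum is less than $1$, so all the inequalities are strict at a minimizer. The minimizer is thus an interior point, and hence a critical point of $F$, at which the signs of the $f_i$ are $\sigma$. Distinct patterns therefore give distinct critical points. The first sum in $F$ has degree at most $2\Delta+2$, so Lemma 1 with $K=2\Delta+4$ bounds their number by $(2\Delta+3)^{v+g}$. $\square$

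### A.3 PROOF OF LEMMA 3

*Proof.* Layer $i$ has $r_i(k_{i-1}+k_i)+k_i$ parameters. Since $r_i\le\min(k_{i-1},k_i)$, we have $k_{i-1}+k_i\le2(k_{i-1}+k_i-r_i)$. Summing over $i\le l$ gives the first claim.

The given patterns determine which polynomial piece of $\psi$ is applied at each unit of layers $1,\dots,l-1$, for each $x\in X$. Substitute these pieces for $\psi$. The entries of $z_1=A_1B_1x+b_1$ have degree at most $2=2D_1$. Inductively, for $2\le i\le l$, the entries of $z_i=A_iB_i\psi(z_{i-1})+b_i$ have degree at most $2+2dD_{i-1}=2D_i$. Each test of layer $l$ is an affine function of an entry of $z_l$. $\square$

### A.4 PROOF OF THEOREM 2

*Proof.* The bound increases with $L$, so we may take $L$ to be the actual depth. For ReLU, $p=d=1$, so $D_l=l$ and $R_0\le nL^2$. Also $w_l\le l(2nr+n)\le3nrL$, so $L+\sum_lw_l\le4nrL^2$. Now apply Theorem 1. $\square$

### A.5 PROOF OF THEOREM 3

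*Proof.* Write inputs as $(x',x'')\in\mathbb R^{n-q}\times\mathbb R^q$. We shatter the $q(n-q)$ pairs $(e_i,e_j)$ of standard basis vectors. Given bits $c_{ij}\in\{0,1\}$, let unit $h\le q$ of the first layer compute

$$\operatorname{ReLU}\Big(\sum_{t=1}^{n-q}c_{th}x'_t+x''_h-1\Big).$$

At $(e_i,e_j)$, this equals $c_{ij}$ if $h=j$, and $0$ otherwise. Let one unit of layer 2 add these $q$ values, and let one unit of each later layer copy the result. Set all other weights and biases to zero. Then $W_1$ has rank at most $q$, every other weight matrix has rank $1$, and the output at $(e_i,e_j)$ is $+1$ exactly when $c_{ij}=1$. $\square$
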